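# Identification of the latent components of a signed sum of independent INAR processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several autoregressive models on $\mathbb Z$ are differences of two latent count processes taken from a parametric family. We show that the family is not needed for identification. Consider a finite linear combination, with nonzero real weights, of independent stationary subcritical INAR processes of finite or infinite order, with independent counting series and iid innovations. If the components have distinct thinning types, the law of the combination determines their number and, up to additive constants, their laws. No further moment condition is needed. One may also add independent, finitely dependent noise whose characteristic functions are nonzero on dense sets. Without noise and under exponential moments, the law of $2p$ consecutive values identifies a combination among those of total order at most $p$, and $2p-1$ values do not suffice. For first-order components with known integer weights and binomial, Poisson or negative binomial thinning, we construct $\sqrt n$-consistent, asymptotically normal estimators of the thinning parameters and innovation laws, under moment and nonvanishing conditions.

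## 1 Introduction

Integer-valued autoregressive (INAR) processes go back to McKenzie (1985) and Al-Osh and Alzaid (1987). They were extended to higher orders and general counting series by Du and Li (1991) and Latour (1998), and to infinite order by Kirchner (2016). All these processes are nonnegative.

To obtain a model on $\mathbb Z$, Freeland (2010) subtracted two independent Poisson INAR(1) processes, which gives the true INAR(1) process (TINAR). Barreto-Souza and Bourguignon (2013) did the same with the geometric processes of Ristić et al. (2009) and obtained the skew true INAR(1) process (STINAR). Related models appear in Nastić et al. (2016) and Djordjević (2017). Djordjević et al. (2021) interpret the two terms as hidden factors and predict them in the Skellam case.

In these papers the latent laws are fixed up to a few parameters. Barreto-Souza and Bourguignon point out that conditional least squares reaches only the difference of the two latent means, and they separate the means through the assumed marginal law. This raises a basic question: are the latent processes determined by the observed series, or by the chosen family? For two linear AR(1) processes with a common coefficient they are not determined, since only the difference of the innovations matters. For INAR processes, the marginal law and the autocovariances are not enough either (Section 6).

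We answer this question for any finite number of latent processes. The main results are:

- *Nonparametric identification* (Theorem 2.1). The law of a linear combination of independent subcritical INAR processes of distinct types determines their number, and the law of each up to an additive constant. The weights, the orders, the counting laws and the innovation laws are all unknown. Independent finitely dependent noise is allowed if its characteristic functions are nonzero on dense sets.
- *The exact number of consecutive values needed* (Theorem 4.1). Among noiseless combinations of total order at most $p$ with exponential moments, this number is $2p$.
- *Estimation at the parametric rate* (Theorem 5.1). For noiseless first-order models with known integer weights and standard thinnings, the thinning parameters and the whole innovation laws can be estimated at rate $\sqrt n$. We assume a compact parameter set, enough moments, innovations with mass at zero and a marginal characteristic function without zeros.

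The closest identification result we know is Proposition 3.3 of Bonnet et al. (2024), which identifies the four parameters of one exponential Hawkes process observed with Poisson noise. Independent component analysis (Comon, 1994; for counts, Chaussard et al., 2026) separates sources by using several observed series, whereas we observe one. Drost et al. (2009) estimate the innovation law efficiently when the INAR process is observed directly.

Section 2 defines the model and states the main theorem, which is proved in Section 3. Section 4 treats finite-dimensional distributions and Section 5 treats estimation. Section 6 applies the results to true INAR(1) processes.

## 2 Signed INAR sums

Write $\mathbb N=\{0,1,\dots\}$ and abbreviate probability generating function by pgf.

**Definition 2.1** (INAR component). Let $f_1,f_2,\dots$ and $g\not\equiv1$ be pgfs on $\mathbb N$. Suppose that the means $\alpha_l$ of the $f_l$ satisfy $0<\alpha:=\sum_l\alpha_l<1$. At each time $t\in\mathbb Z$, a number $\epsilon_t$ of individuals immigrate, with pgf $g$. Each individual appearing at time $t$ has a number of children at time $t+l$ with pgf $f_l$. All these numbers are independent. Let $X_t$ count the immigrants and their descendants appearing at time $t$, and assume $X_t<\infty$ almost surely. Then $X$ is stationary and
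$$X_t=\sum_{l\ge1}\sum_{i=1}^{X_{t-l}}\xi_{t,l,i}+\epsilon_t ,$$
where the counting variable $\xi_{t,l,i}$ has pgf $f_l$. A *component* is a process $V=aX$ with a real *weight* $a\ne0$. Its *order* is $\sup\{l:\alpha_l>0\}$. Its *type* consists of the sign of $a$ and the functions
$$\psi_l(x)=-a^{-1}\log f_l(e^{-ax}),\qquad ax\ge0,\ l\ge1 .$$

The variable $X_t$ is finite if $E\epsilon_t<\infty$. For finite order, $E\log^+\epsilon_t<\infty$ is enough.

**Definition 2.2** (Signed INAR sum). A signed INAR sum is a process
$$Z_t=V_t^1+\dots+V_t^m+N_t ,$$
where $V^1,\dots,V^m,N$ are independent and the $V^j$ are components of pairwise distinct types. The noise $N$ is real, stationary and $q$-dependent for some $q<\infty$, and each of its finite-dimensional characteristic functions is nonzero on a dense set. The case $N=0$ is allowed.

**Theorem 2.1.** *Suppose that two signed INAR sums $Z$ and $\tilde Z$ have the same law. Then $m=\tilde m$ and, after renumbering, $V^j$ and $\tilde V^j$ have the same type. Moreover, there are constants $c_j$ such that, as processes,*
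$$V^j\overset d=\tilde V^j+c_j\quad(1\le j\le m),\qquad N\overset d=\tilde N-\sum_jc_j .$$
*If $g_j(0)>0$ and $\tilde g_j(0)>0$, then $c_j=0$.*

**Remark 2.2.** Restrict attention to components whose counting variables take values with greatest common divisor 1, as for all the usual thinnings. The exponents in the expansions of the $\psi_l$ in powers of $e^{-ax}$ then generate the group $a\mathbb Z$, so the type is equivalent to $(a,f_1,f_2,\dots)$. If the innovations also have mass at zero, the theorem identifies every weight, counting law and innovation law.

**Remark 2.3.** Two components with the same weight and counting laws add up to a single component, so they cannot be separated. The constants are also unavoidable. If $g(0)=0$, then $X-1$ has the law of an INAR process with the same $f_l$ and innovation pgf $s^{-1}g(s)\prod_lf_l(s)$.

We now collect some properties of one component. The sequences $\lambda=(\lambda_t)$ and $\sigma=(\sigma_t)$ below always have finite support. Let $C_k$ count the members appearing at time $k$ in the family of one individual of time 0. Thus $C_0=1$ and $\sum_kEC_k=1/(1-\alpha)$. For complex $\lambda$ with $a\operatorname{Re}\lambda_t\ge0$, put $w_t(\lambda)=E\exp(-a\sum_k\lambda_{t+k}C_k)$. Independence of the families gives
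$$\Phi(\lambda):=Ee^{-\sum_t\lambda_tV_t}=\prod_{t\in\mathbb Z}g(w_t),\qquad w_t=e^{-a\lambda_t}\prod_{l\ge1}f_l(w_{t+l}).\tag{2.1}$$

For a finite set $S$ containing the support of $\lambda$, let $\eta_t(S)$ be the probability that the families of the immigrants of time $t$ have a member at a time in $S$. Then
$$|1-w_t(\lambda)|\le\sum_{k\ge0}E(C_k)\,|1-e^{-a\lambda_{t+k}}|,\qquad |1-g(w_t(\lambda))|\le2\eta_t(S).\tag{2.2}$$
Since $X$ is finite, the second Borel–Cantelli lemma gives $\sum_t\eta_t(S)<\infty$.

For real $\lambda$ with $a\lambda_t\geq 0$, put $\zeta_t=-a^{-1}\log w_t$ and $\Gamma(x)=-\log g(e^{-ax})$. Then (2.1) becomes
$$-\log\Phi(\lambda)=\sum_t\Gamma(\zeta_t),\qquad \zeta_t=\lambda_t+u_t,\qquad u_t=\sum_{l\ge1}\psi_l(\zeta_{t+l}).\tag{2.3}$$
Since $\zeta_t=0$ to the right of the support of $\lambda$, the functions $\zeta_t(\lambda)$ and $u_t(\lambda)$ depend only on the type.

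Let $a>0$ and $\Psi=\sum_l\psi_l$. The functions $\Gamma,\psi_l,\Psi$ are concave and nondecreasing and vanish at 0, so they are subadditive. Backward induction on $t$ gives, for $\lambda,\sigma\ge0$,
$$0\le\zeta_t(\lambda+\sigma)-\zeta_t(\lambda)\le\zeta_t(\sigma).\tag{2.4}$$
Jensen's inequality gives $\sum_t\zeta_t\le\sum_t\lambda_t/(1-\alpha)$. We may therefore sum the recursion in (2.3) and obtain
$$\sum_t\{\zeta_t-\Psi(\zeta_t)\}=\sum_t\lambda_t.\tag{2.5}$$

We shall also use *boundary uniqueness*. Suppose that a function is continuous on a product of closed right (or left) half-planes and holomorphic inside. If it vanishes on a nonempty open set of purely imaginary points, it vanishes identically. This follows from Schwarz reflection, one variable at a time.

## 3 Identification of the latent processes

Throughout this section $Z$ and $\tilde Z$ have the same law. We first separate the positive weights from the negative ones and from the noise. We then isolate the families founded at one time, and finally show that families of different types cannot cancel.

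Let $\Phi_+$ be the product of the transforms (2.1) over the components of $Z$ with positive weight. Define $\tilde\Phi_+$ likewise, and put
$$\Omega(\lambda)=-\log\Phi_+(\lambda)+\log\tilde\Phi_+(\lambda),\qquad\lambda\ge0 .$$

**Proposition 3.1.** *There is an integer $\tau\ge1$ such that $\Omega(\lambda+\sigma)=\Omega(\lambda)+\Omega(\sigma)$ whenever, for some $T$, $\lambda\ge0$ is supported in $(-\infty,T]$ and $\sigma\ge0$ in $[T+\tau,\infty)$.*

**Remark 3.2.** The proof uses the Liouville argument for uniqueness of Wiener–Hopf factors. That argument does not apply to the transforms themselves, which may have zeros. We apply it to a ratio measuring the dependence between two distant blocks. Independence between blocks is also used to remove unknown noise by Gassiat et al. (2022).

**Proof of Proposition 3.1.** By stationarity, take $T=0$. Let $\lambda$ be purely imaginary and supported in $(-\infty,0]$, with $|\lambda_t|\le\delta$. For a given component, let $\sigma$ be supported in $[\tau,\infty)$ with $a\operatorname{Re}\sigma_t\ge0$. By (2.2), for $t\le0$ each of $w_t(\lambda)$, $w_t(\sigma)$, $w_t(\lambda+\sigma)$ lies within
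$$\frac{|a|\delta}{1-\alpha}+2\sum_{k\ge\tau}EC_k$$
of 1. Choose $\delta$ and $\tau$ so that $|1-g|\le1/2$ at these points, for every component of $Z$ and $\tilde Z$. Take $\tau$ larger than both ranges of dependence of the noises. These choices do not depend on the supports. With principal logarithms, define
$$\rho(\lambda,\sigma)=\exp\sum_{t\le0}\bigl\{\log g(w_t(\lambda+\sigma))-\log g(w_t(\lambda))-\log g(w_t(\sigma))\bigr\}.$$
Fix finite sets carrying $\lambda$ and $\sigma$, with union $S$. Each logarithm has modulus at most $4\eta_t(S)$. Hence $\rho$ and $1/\rho$ are bounded and continuous in $\sigma$, and holomorphic in the interior of its domain. For $t\ge1$ we have $w_t(\lambda)=1$ and $w_t(\lambda+\sigma)=w_t(\sigma)$, so
$$\Phi(\lambda+\sigma)=\rho(\lambda,\sigma)\Phi(\lambda)\Phi(\sigma).\tag{3.1}$$

Let $\rho_+$ and $\rho_-$ be the products of these ratios over the positive and the negative components of $Z$. For imaginary $\sigma$, the transform of the noise factorizes over the two blocks. The transform of $Z$ thus satisfies
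$$\Phi_Z(\lambda+\sigma)=\rho_+\rho_-\,\Phi_Z(\lambda)\Phi_Z(\sigma),$$
and the same identity holds with $\tilde\rho_+\tilde\rho_-$. For small $\lambda$ we have $\Phi_Z(\lambda)\ne0$. By boundary uniqueness and the assumption on $N$, $\Phi_Z(\sigma)\ne0$ on a dense set. Therefore $\rho_+\rho_-=\tilde\rho_+\tilde\rho_-$ for all small imaginary $\lambda$ and all imaginary $\sigma$.

Fix such a $\lambda$ and a real $\sigma\ge0$. The functions
$$z\mapsto\frac{\rho_+(\lambda,z\sigma)}{\tilde\rho_+(\lambda,z\sigma)}\quad(\operatorname{Re}z\ge0),\qquad z\mapsto\frac{\tilde\rho_-(\lambda,z\sigma)}{\rho_-(\lambda,z\sigma)}\quad(\operatorname{Re}z\le0)$$
agree on the imaginary axis. By Morera's theorem they form a bounded entire function. It equals 1 at $z=0$, hence also at $z=1$. From (3.1),
$$\Phi_+(\lambda+\sigma)\tilde\Phi_+(\lambda)\tilde\Phi_+(\sigma)=\tilde\Phi_+(\lambda+\sigma)\Phi_+(\lambda)\Phi_+(\sigma).$$
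Boundary uniqueness extends this from small imaginary $\lambda$ to real $\lambda\ge0$. $\square$

Number the distinct positive types occurring in $Z$ or $\tilde Z$ by $j=1,\dots,M$. Let $\Gamma_j$ and $\tilde\Gamma_j$ be the corresponding functions in (2.3), taken to be zero when the type is absent. Define
$$c_j=\lim_{x\to\infty}\frac{\Gamma_j(x)-\tilde\Gamma_j(x)}x,\qquad H_j(x)=\Gamma_j(x)-\tilde\Gamma_j(x)-c_j\{x-\Psi_j(x)\}.$$
Each innovation pgf is a power of $s$ times a pgf that is positive at 0, and $\prod_lf_l(0)\ge1-\alpha>0$. Hence the limit exists and, for large $x$, there is an absolutely convergent expansion
$$H_j(x)=\sum_{\omega\ge0}b_{j,\omega}e^{-\omega x}.\tag{3.2}$$
Here $b_{j,\omega}=0$ unless $\omega$ is an integer multiple of the weight of a component of type $j$ in $Z$ or $\tilde Z$.

**Proposition 3.3.** *Let $T\ge0$, let $\lambda\ge0$ be supported in $[0,T]$, and let $\sigma\ge0$ be supported in $[T+\tau,\infty)$. For every $\omega>0$,*
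$$\sum_jb_{j,\omega}\bigl\{e^{-\omega u_0^j(\lambda+\sigma)}-e^{-\omega u_0^j(\lambda)}\bigr\}=0.\tag{3.3}$$

**Proof.** By (2.5), $\Omega_0(\lambda):=\sum_j\sum_tH_j(\zeta_t^j(\lambda))$ differs from $\Omega(\lambda)$ by a linear function. Put $\lambda'=\lambda+x\mathbf 1_{[-r,-1]}$ with $x\ge0$. Proposition 3.1 gives
$$\Omega_0(\sigma)=\sum_j\sum_t\bigl\{H_j(\zeta_t^j(\lambda'+\sigma))-H_j(\zeta_t^j(\lambda'))\bigr\}.$$
The terms with $t\ge0$ do not depend on $x$ or $r$. Those with $-r\le t<0$ tend to zero as $x\to\infty$, because $H_j$ has a finite limit. By (2.4) and subadditivity, each remaining term has modulus at most $H_j^*(\zeta_t^j(\sigma))$, where
$$H_j^*(y)=\Gamma_j(y)+\tilde\Gamma_j(y)+|c_j|\{y+\Psi_j(y)\}.$$
These bounds are summable in $t$. Letting $x\to\infty$ and then $r\to\infty$, we obtain
$$\Omega_0(\sigma)=\sum_{t\ge0}\sum_j\bigl\{H_j(\zeta_t^j(\lambda+\sigma))-H_j(\zeta_t^j(\lambda))\bigr\}.$$
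Only the term $t=0$ involves $\lambda_0$, so that term is constant in $\lambda_0$. Letting $\lambda_0\to\infty$ shows that it is zero:
$$\sum_j\bigl\{H_j(\lambda_0+u_0^j(\lambda+\sigma))-H_j(\lambda_0+u_0^j(\lambda))\bigr\}=0 .$$
The $u_0^j$ do not involve $\lambda_0$, and the exponents in (3.2) form a discrete set. Comparing coefficients of $e^{-\omega\lambda_0}$ gives (3.3). $\square$

**Proposition 3.4.** *All the functions $H_j$ vanish.*

**Proof.** Each $H_j$ is analytic on $(0,\infty)$ and continuous at 0, with $H_j(0)=0$. It therefore suffices to show that $b_{j,\omega}=0$ for $\omega>0$. Fix $\omega>0$, write $b_j=b_{j,\omega}$, and suppose that $J=\{j:b_j\ne0\}$ is nonempty.

For each $j\in J$, choose a component of type $j$ whose weight $a_j$ makes $\omega/a_j$ an integer. Start its population from $\omega/a_j$ individuals at time 0, with no immigration. Let $W_t^j$ be $a_j$ times the number of individuals appearing at time $t$. Then
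$$e^{-\omega u_0^j(\lambda)}=E\exp\Bigl(-\sum_{t\ge1}\lambda_tW_t^j\Bigr).$$

*Case 1: for some $i\in J$, an individual can have two or more children in total.* We use a Wronskian bound of the kind found in Reznick (2003) for powers of polynomials. Put $K=M(2M-1)$.

Suppose that two children can be born at lags $l$ and $l'$, possibly equal. With positive probability, an individual has $2^r$ descendants of generation $r$ spread over at most $r+1$ times. Hence $P(W_t^i\ge Ka_i)>0$ for some $t\ge1$. Put $T=t+l$, and fix a history $x_1,\dots,x_{T-1}$ of positive probability for $W^i$ with $x_t\ge Ka_i$. Given this history, $W_T^i$ is a sum of independent variables, at least $K$ of which are nondegenerate. Writing
$$P_j(x)=P(W_1^j=x_1,\dots,W_{T-1}^j=x_{T-1},W_T^j=x),$$
we conclude that $P_i(x)>0$ for at least $K+1$ values of $x$.

Let $\nu\ge0$ be supported after $T$. The counting variables at different lags are independent. Hence, given the event defining $P_j(x)$, the expectation of $\exp(-\sum_s\nu_sW_s^j)$ is
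$$e^{-v_j(\nu)-xu_T^j(\nu)},\qquad v_j(\nu)=\sum_{s=0}^{T-1}x_s\sum_{k>T-s}\psi_{j,k}(\zeta_{s+k}^j(\nu)),\qquad x_0=\omega .$$
Uniqueness of Laplace transforms in the variables $\lambda_1,\dots,\lambda_T$ of (3.3) now gives, for every $x$,
$$\sum_{j\in J}b_jP_j(x)\bigl\{e^{-v_j(\lambda+\sigma)-xu_T^j(\lambda+\sigma)}-e^{-v_j(\lambda)-xu_T^j(\lambda)}\bigr\}=0.\tag{3.4}$$
Here $\lambda\ge0$ is supported in any block $(T,T']$, and $\sigma\ge0$ in any block $[T'+\tau,T'']$.

For long enough blocks, the $2|J|$ functions $u_T^j(\lambda+\sigma)$ and $u_T^j(\lambda)$ of $(\lambda,\sigma)$ are pairwise distinct. To see this for $j\ne k$, let $h$ be the first lag with $\psi_{j,h}\ne\psi_{k,h}$. At $\sigma=0$ and $\lambda=y\mathbf 1_{\{T+h\}}$, the recursion (2.3) gives $u_T^j-u_T^k=\psi_{j,h}(y)-\psi_{k,h}(y)$. For the two functions with the same $j$, take $\lambda=0$. Then $u_T^j(\sigma)>0=u_T^j(0)$ if $\sigma_{T+rh}>0$ for some $r\geq1$ and some lag $h$ with $\psi_{j,h}\ne0$.

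These functions and the $v_j$ are continuous on the closed orthant and vanish at the origin. They are analytic on the open orthant, because there each $\zeta_s^j$ is either identically zero or everywhere positive. We can thus choose an interior point and a direction in which the $2|J|$ functions $u_T^j(\lambda+\sigma)$, $u_T^j(\lambda)$ have pairwise distinct derivatives.

Consider the Wronskian, at that point and in that direction, of the $2|J|$ exponentials in (3.4). It is a positive factor times a polynomial in $x$ of degree $|J|(2|J|-1)\le K$, whose leading coefficient is a nonzero Vandermonde determinant. So the exponentials are linearly independent for some $x$ with $P_i(x)>0$. Then (3.4) gives $b_i=0$, a contradiction.

*Case 2: for every $j\in J$, an individual has at most one child.* By independence across lags, component $j$ then has a single active lag $l_j$, with Bernoulli counting variables of mean $\beta_j\in(0,1)$. Let $a=\min_{j\in J}a_j$, and let $l$ be the smallest $l_j$ among the $j\in J$ with $a_j=a$. Taking $\lambda=0$ and $\sigma=y\mathbf 1_{\{t\}}$ in (3.3), and comparing coefficients of $e^{-ay}$, gives
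$$\sum_{j\in J}b_jP(W_t^j=a)=0,\qquad t\ge\tau .$$
Take $t=lr$, where $r$ is a large prime. Only the indices with $a_j=a$ and $l_j=l$ contribute, so
$$\sum_{j\in J:\ a_j=a,\ l_j=l}b_j\,\beta_j^r(1-\beta_j^r)^{\omega/a-1}=0 .$$
These $\beta_j$ are distinct because the types are distinct. The term with the largest $\beta_j$ dominates as $r\to\infty$, again a contradiction. $\square$

**Proof of Theorem 2.1.** By Proposition 3.4 and (2.5),
$$\sum_t\Gamma_j(\zeta_t^j)=\sum_t\tilde\Gamma_j(\zeta_t^j)+c_j\sum_t\lambda_t,\qquad\lambda\ge0 .$$
Thus $V^j\overset d=\tilde V^j+c_j$, where an absent component is read as zero. A component is never almost surely constant. Indeed, if $\alpha_l>0$, then $X_t$ is nondegenerate given the past on the event $X_{t-l}>0$. Hence every positive type occurs in both sums. If $g_j(0)$ and $\tilde g_j(0)$ are positive, then $\Gamma_j$ and $\tilde\Gamma_j$ are bounded, so $c_j=0$.

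The same argument applied to $-Z$ and $-\tilde Z$ matches the negative components. Finally, the characteristic functions of the components are nonzero on dense open sets. Cancelling them gives the statement about the noise. $\square$

## 4 Finite-dimensional distributions

Let $\mathcal M_p$ be the class of signed INAR sums with $N=0$ whose orders add up to at most $p$, and whose counting variables and innovations have some finite exponential moment.

**Theorem 4.1.** *Let $p\ge1$. If two members of $\mathcal M_p$ have the same law at $2p$ consecutive times, they have the same law as processes, and Theorem 2.1 applies. This is false with $2p-1$ in place of $2p$.*

The proof rests on a rank argument of a kind familiar in discrete-time control theory (Jakubczyk and Sontag, 1990).

**Lemma 4.2.** *Let $\Xi$ be a formal power series map of $\mathbb C^d$ with $\Xi(0)=0$, and let $0\ne b\in\mathbb C^d$. Put $F_0=0$ and*
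$$F_r(\lambda_1,\dots,\lambda_r)=\lambda_1b+\Xi(F_{r-1}(\lambda_2,\dots,\lambda_r)).$$
*If a formal series $G$ satisfies $G\circ F_d=0$, then $G\circ F_r=0$ for all $r$.*

**Proof.** Let $I_r=\{G:G\circ F_r=0\}$, and let $d_r$ be the rank of the Jacobian matrix of $F_r$ over the field of fractions. Since $F_r$ is the restriction of $F_{r+1}$ to $\lambda_{r+1}=0$, the sets $I_r$ decrease and the ranks do not decrease. As $1=d_1\le d_{d+1}\le d$, there is $r\le d$ with $d_r=d_{r+1}$.

Choose a minor $\Delta$ of size $d_r$ from the first $r$ columns of the Jacobian of $F_{r+1}$ that remains nonzero at $\lambda_{r+1}=0$. Let $G\in I_r$ and $H=G\circ F_{r+1}$. Cramer's rule and the chain rule give
$$\Delta\,\partial_{r+1}H=\sum_{t\le r}e_t\,\partial_tH$$
for some power series $e_t$. If $H\ne0$, it has exact order $k\ge1$ in $\lambda_{r+1}$. The left side then has order $k-1$, while the right side has order at least $k$. Hence $H=0$ and $I_r=I_{r+1}$.

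Expanding in $\lambda_1$ shows that $G\in I_{s+1}$ if and only if $(\partial_b^kG)\circ\Xi\in I_s$ for all $k\ge0$, where $\partial_b$ is the derivative along $b$. So $I_s=I_{s+1}$ implies $I_{s+1}=I_{s+2}$. All the sets $I_s$ with $s\ge r$ therefore coincide. $\square$

**Proof of Theorem 4.1.** For a component of order $k$, the functions $\psi_l$ and $\Gamma$ are holomorphic near 0, and (2.3) holds for small imaginary $\lambda$. The state $x_t=(\zeta_t,\dots,\zeta_{t+k-1})$ satisfies
$$x_t=\lambda_t(1,0,\dots,0)+\Xi(x_{t+1}),\qquad \Xi(y)=\Bigl(\sum_l\psi_l(y_l),y_1,\dots,y_{k-1}\Bigr).$$
Let $\lambda$ be supported in $[1,r]$. Since $\sum_l\alpha_l<1$, the iterates of $\Xi$ tend to 0 geometrically and uniformly near 0. Hence $\sum_{t\le1}\Gamma(\zeta_t)$ is a holomorphic function of $x_1$ near 0. The terms with $t\ge2$ do not involve $\lambda_1$. Thus $\log\Phi$ extends holomorphically near 0, and $\partial_1\log\Phi$ is a holomorphic function of $x_1$ that does not depend on $r$.

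Stack the states of all components of $Z$ and $\tilde Z$. This gives a system as in Lemma 4.2, with $d\le2p$, and a series $G$ such that
$$\partial_1(\log\Phi_Z-\log\Phi_{\tilde Z})(\lambda_1,\dots,\lambda_r)=G\circ F_r\qquad\text{for all }r .$$
This vanishes for $r=d$, hence for every $r$. So the difference of the logarithms does not depend on $\lambda_1$. Setting $\lambda_1=0$, stationarity and induction on $r$ show that it is zero near the origin. Characteristic functions that are analytic near the origin are determined by their values there. This proves the first assertion.

For the second, take a Poisson INAR(1) process with binomial thinning parameter $\beta$ and mean $\mu$. Its joint pgf satisfies
$$\log E\prod_{t=1}^rs_t^{X_t}=\mu\Bigl\{w_1-1+(1-\beta)\sum_{t=2}^r(w_t-1)\Bigr\},$$
where $w_r=s_r$ and $w_t=s_t(1-\beta+\beta w_{t+1})$. The expression in braces is a polynomial in $\beta$ of degree at most $r-1$.

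Choose $0<\beta_1<\dots<\beta_{2p}<1$ and put $\gamma_j=\prod_{k\ne j}(\beta_j-\beta_k)^{-1}$. These numbers alternate in sign, and $\sum_j\gamma_j\beta_j^h=0$ for $0\le h\le2p-2$. Take independent Poisson INAR(1) processes with parameters $\beta_j$ and means $|\gamma_j|$. The sum over odd $j$ and the sum over even $j$ belong to $\mathcal M_p$ and have the same law at $2p-1$ consecutive times. By Theorem 2.1, their laws as processes differ. $\square$

## 5 Estimation and inference

Now let $Z=\sum_{j=1}^ma_jX^j$, where the components have order one and known nonzero integer weights. Each has a known thinning family, with Bernoulli, Poisson or geometric counting variables of unknown mean. We code these families by $\kappa=-1,0,1$. For counting mean $\beta$, the function $\psi=\psi_1$ satisfies
$$\psi(0)=0,\qquad\psi'(x)=\frac{\beta}{(1+\kappa\beta)e^{ax}-\kappa\beta}.\tag{5.1}$$
Its Taylor coefficients are real polynomials in $\beta$. For $0<\beta<1$, they determine $(a,\kappa,\beta)$. We call $(a,\kappa)$ the *kind* of the component.

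From now on, $\psi_j$ denotes this function for component $j$, and $\alpha=(\alpha_1,\dots,\alpha_m)$ is the vector of counting means. Let $\Theta\subset(0,1)^m$ be a compact set on which $\alpha_j<\alpha_k$ whenever $j<k$ have the same kind. Components of different kinds may share a mean, as in the TINAR and STINAR models. We identify a pgf with its sequence of probabilities.

**Theorem 5.1.** *There are an integer $K$, depending only on the kinds, and estimators $\hat\alpha,\hat g_1,\dots,\hat g_m$ based on $Z_1,\dots,Z_n$, with the following properties. Suppose that $\alpha$ is interior to $\Theta$ and that every $X_t^j$ has a finite moment of order $K$.*

*(i) $\sqrt n(\hat\alpha-\alpha)$ converges in distribution to a centred normal vector.*

*(ii) Suppose also that all $g_j(0)>0$ and that the characteristic function of $Z_t$ has no real zero. Then $\sqrt n(\hat\alpha-\alpha,\hat g_1-g_1,\dots,\hat g_m-g_m)$ converges in distribution in $\mathbb R^m\times\ell^1(\mathbb N)^m$ to a centred Gaussian element.*

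**Remark 5.2.** Part (ii) gives the rate $n^{-1/2}$ in total variation. The condition on zeros holds for every infinitely divisible marginal, including the Skellam and skew discrete Laplace laws. We do not compute $K$, and we do not claim that the estimators are efficient.

The idea is to recover each latent log-transform by applying a differential operator to the observed one. We need two algebraic results.

Fix any list of $M$ kinds. Let $U\subset\mathbb C^M$ be the open set where $0<|\alpha_j|<1$ and the formal series $\psi_j$ are pairwise distinct. Define the formal series
$$z_j=\lambda_1+\psi_j(\lambda_2+\psi_j(\lambda_3+\dots+\psi_j(\lambda_r)\cdots)).$$
They are consistent in $r$ when the last variables are set to zero. A dot denotes differentiation with respect to $\alpha_j$.

**Lemma 5.3.** *Let $\alpha\in U$. Suppose that $p_j,q_j\in\mathbb C[[x]]$ satisfy*
$$\sum_j\bigl\{p_j(z_j)\,\partial_tz_j+\partial_t[q_j(z_j)\dot z_j]\bigr\}=0\qquad\text{for all }r\ge t\ge1 .\tag{5.2}$$
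*Then all $p_j$ and $q_j$ are zero.*

**Proof.** The argument combines the ideas of Goursat's lemma and Koenigs linearization. Call a space of tuples of series *closed* if it is defined by homogeneous linear equations, each involving finitely many coefficients. Such a space is stable under coefficientwise limits. Its projection onto some of the entries is also closed. Indeed, by extension of linear functionals, the projection is defined by those linear combinations of the equations that involve only the retained entries.

The solutions of (5.2) form a closed space. Differentiation in $\lambda_1$ shows that it is invariant under $D:(p_j,q_j)\mapsto(p_j',q_j')$. Setting $\lambda_1=0$ and renumbering the variables shows that it is invariant under
$$C:(p_j,q_j)\mapsto\bigl(C_jp_j+[(q_j\circ\psi_j)\dot\psi_j]',\ C_jq_j\bigr),\qquad C_jy=(y\circ\psi_j)\psi_j' .$$

Suppose that there is a nonzero solution. Among the nonzero closed invariant spaces of solutions, choose one, $R$, on which as many as possible of the $2M$ entries vanish identically. Call $j$ active if $(p_j,q_j)$ is not identically zero on $R$. For active $j$, let $y_j=q_j$ if this entry is not identically zero, and $y_j=p_j$ otherwise. In both cases $C$ acts on $y_j$ as $C_j$. The subspace $\{y_j=0\}$ of $R$ is closed and invariant, so it is zero by the choice of $R$.

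If only one index is active, (5.2) with $r=1$ gives $p_j=0$. With $r=2$ it then gives $q_j(\lambda_1+\psi_j(\lambda_2))\dot\psi_j(\lambda_2)=0$. Since $\dot\psi_j(x)=x+\cdots$, we get $q_j=0$, a contradiction.

So two indices are active, say 1 and 2, with $|\alpha_1|\ge|\alpha_2|$. The pairs $(y_1,y_2)$ form a closed space $R'$, invariant under $D$ and $(C_1,C_2)$, in which $y_1=0$ if and only if $y_2=0$. By invariance under $D$, some pair has $y_1(0)\ne0$.

Modulo any power of $x$, the operator $C_j$ is triangular with distinct eigenvalues $\alpha_j,\alpha_j^2,\dots$. Hence, for $j=1,2$, the Cesàro means of $\alpha_1^{-k}C_j^ky_j$ converge coefficientwise. The limit is 0 if $\alpha_j\ne\alpha_1$. Otherwise it is $y_j(0)e_j$, for a fixed series $e_j$ with $e_j(0)=1$. The pair of limits belongs to $R'$. This forces $\alpha_2=\alpha_1$, and shows that $y_1(0)=0$ if and only if $y_2(0)=0$.

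Thus $y_2(0)=cy_1(0)$ on $R'$ for a constant $c\ne0$. Invariance under $D$ gives $y_2=cy_1$, and invariance under $(C_1,C_2)$ then gives $C_1y_1=C_2y_1$. Choose $y_1$ with $y_1(0)\ne0$, and let $Y$ be its primitive vanishing at 0. Then $Y\circ\psi_1=Y\circ\psi_2$. Since $Y$ is invertible under composition, $\psi_1=\psi_2$, contradicting $\alpha\in U$. $\square$

Define a matrix $A(\alpha,y)$ with $M$ columns. Its rows are indexed by $t\ge1$ and by multi-indices $w$ in $\lambda_2,\lambda_3,\dots$, and its entries are the real polynomials
$$A_{(t,w),j}(\alpha,y)=\partial^w\bigl\{e^{y(z_j-\lambda_1)}\partial_tz_j\bigr\}\big|_{\lambda=0}.$$
Let $\dot A$ be obtained by differentiating column $j$ with respect to $\alpha_j$.

**Proposition 5.4.** *There are matrices $Q_0(\alpha,y)$ and $Q_1(\alpha,y)$, each with finitely many nonzero entries, such that*
$$Q_0A=I,\qquad Q_1A=0,\qquad Q_1\dot A=I .$$
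*Their entries are polynomials in $y$ whose coefficients are real rational functions of $\alpha$ without poles in $U\cap\mathbb R^M$.*

**Proof.** We have $\partial_{\alpha_j}(e^{yz_j}\partial_tz_j)=\partial_t(e^{yz_j}\dot z_j)$. A linear relation among the columns of $(A,\dot A)$ therefore gives a solution of (5.2) in which $p_j$ and $q_j$ are constant multiples of $e^{yx}$. By Lemma 5.3, $(A,\dot A)$ has rank $2M$ everywhere on $U\times\mathbb C$.

Let $\mathfrak a\subset\mathbb C[\alpha,y]$ be the ideal generated by the minors of size $2M$. The projection of its zero set to $\alpha$-space misses $U$. We use two standard facts. First, the zero set of $\mathfrak a\cap\mathbb C[\alpha]$ is the Zariski closure of this projection (Cox et al., 2015, Chapter 3). Second, a projection of a complex algebraic set is constructible, and so its Zariski and Euclidean closures agree (Mumford, 1976, Chapter 2).

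Since $U$ is open, generators $b_1,\dots,b_k$ of $\mathfrak a\cap\mathbb C[\alpha]$ have no common zero in $U$. Put $b=\sum_ib_i\bar b_i$, where the bar conjugates coefficients. This real polynomial lies in $\mathfrak a$ and is positive on $U\cap\mathbb R^M$. Write $b$ as a finite polynomial combination of minors and use the adjugates of the corresponding submatrices. This yields a polynomial matrix $Q$ with $Q\,(A,\dot A)=bI$. Take real parts of its coefficients and divide by $b$. $\square$

**Proof of Theorem 5.1.** Only finitely many derivatives are used below, and their orders depend only on the kinds. We take $K$ large enough for these derivatives and for the central limit theorem in Step 2.

*Step 1: estimating equations.* Let $\pi_j$ be the marginal pgf of $X^j$. Put $L_j(x)=-\log\pi_j(e^{-a_jx})$ and $\chi_j=L_j''$, so that $\chi_j(0)=-\operatorname{Var}(a_jX_t^j)\ne0$. Let $\Lambda=-\log\Phi_Z$. For imaginary $x$ with $\Phi_Z(x,0,\dots)\ne0$, define
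$$h_{(t,w)}(x)=\partial^w\partial_t\partial_1\Lambda(x,0,0,\dots),$$
with derivatives taken along the imaginary axes. By (2.1), $\Lambda$ equals $\sum_jL_j(z_j)$ plus terms not involving $\lambda_1$. Thus $\partial_t\partial_1\Lambda=\sum_j\chi_j(z_j)\partial_tz_j$. With $D=d/dx$, the chain rule and Proposition 5.4 give
$$h=A(\alpha,D)\chi,\qquad\chi=Q_0(\alpha,D)h.\tag{5.3}$$

There are finitely many lists of at most $2m$ kinds taken from the model. Choose a finite set of rows of $A$, and a bound $k$ on the degree in $y$, that suffice in Proposition 5.4 for all these lists. For $\beta\in\Theta$, put
$$e_\beta=h-A(\beta,D)Q_0(\beta,D)h .$$
Let $T(\beta)$ collect the chosen rows of $e_\beta(0),De_\beta(0),\dots,D^ke_\beta(0)$. This real vector is linear in finitely many joint cumulants of $Z$, with coefficients smooth in $\beta$. By (5.3), $T(\alpha)=0$.

Suppose that $\beta\ne\alpha$. By the ordering imposed on $\Theta$, some component $j$ has a type under $\alpha$ that does not occur under $\beta$. Write
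$$e_\beta=A(\alpha,D)\chi-A(\beta,D)Q_0(\beta,D)h$$
and combine the columns of equal type. The left inverse for the merged list recovers $\chi_j$ from $e_\beta$. So $\chi_j(0)\ne0$ is a linear combination of the entries of $T(\beta)$, and $T(\beta)\ne0$.

Next, $Q_1(\beta,D)e_\beta(0)=B(\beta)T(\beta)$ for a smooth matrix $B$. By Proposition 5.4, this vector also equals
$$Q_1(\beta,D)\{A(\alpha,D)-A(\beta,D)\}\chi(0)=\bigl((\alpha_j-\beta_j)\chi_j(0)\bigr)_j+O(|\alpha-\beta|^2).$$
Hence $B(\alpha)T'(\alpha)$ is invertible, and $J:=T'(\alpha)$ has rank $m$.

*Step 2: thinning parameters.* Couple the latent Markov chain started at $(x_1,\dots,x_m)$ with a stationary copy, using the same immigrant families. They differ at time $t$ with probability at most $\sum_j(x_j+EX_0^j)\alpha_j^t$. Therefore $Z$ is strongly mixing at a geometric rate.

A stationary, geometrically strongly mixing sequence in a separable Hilbert space satisfies the central limit theorem if its norm has a finite moment of order greater than 2 (Merlevède et al., 1997). We apply this in the Sobolev space $H^1$ of the circle, jointly to finitely many random functions
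$$\theta\mapsto Z_{t+1}^{k_1}\cdots Z_{t+r}^{k_r}e^{i\theta Z_{t+1}}.$$
Their sample means are jointly asymptotically Gaussian in $H^1$, hence in the supremum norm. Define $\hat h$ and $\hat T$ by replacing $\Phi_Z$ with the empirical transform of the blocks of length $r$, for a fixed $r$ covering the chosen rows. The required derivatives of $\hat h$ are polynomials in these sample means and in the reciprocal of the empirical characteristic function.

Let $\hat\alpha$ be a measurable minimizer of $|\hat T|^2$ over $\Theta$. The functions $\hat T$ and $\hat T'$ converge uniformly in probability, and $\alpha$ is the only zero of $T$. So $\hat\alpha$ is consistent. Expanding the first-order condition gives
$$\sqrt n(\hat\alpha-\alpha)=-(J^\top J)^{-1}J^\top\sqrt n\,\hat T(\alpha)+o_P(1).$$
The delta method applied to the sample cumulants proves (i).

*Step 3: innovation laws.* Put $\hat\chi=Q_0(\hat\alpha,D)\hat h$. Under the assumptions of (ii), the delta method shows that $\sqrt n(\hat\chi-\chi)(-i\theta)$ is asymptotically Gaussian in the space of continuous periodic functions, jointly with $\sqrt n(\hat\alpha-\alpha)$.

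Each $\pi_j$ has no zero on the unit circle. If $d_j$ is its winding number, then on that circle
$$\pi_j(s)=s^{d_j}\exp\sum_{k\ne0}\gamma_{jk}(s^k-1),\qquad \gamma_{jk}=-\frac1{2\pi(a_jk)^2}\int_0^{2\pi}\chi_j(-i\theta)e^{-ia_jk\theta}\,d\theta .$$
Let $\mathcal W$ be the Banach algebra of Laurent series $\sum_k\gamma_ks^k$ with norm $\sum_k(1+|k|)|\gamma_k|$. By the Cauchy–Schwarz and Bessel inequalities, the map from $\chi_j$ to the exponent is bounded and linear into $\mathcal W$. Substituting $\hat\chi_j$ and exponentiating gives an estimator of $s^{-d_j}\pi_j$ that is asymptotically Gaussian in $\mathcal W$ at rate $\sqrt n$.

Write $f_{j,\beta}$ for the counting pgf of component $j$ with mean $\beta$. Stationarity gives
$$\pi_j=g_j\cdot(\pi_j\circ f_{j,\alpha_j}).\tag{5.4}$$
In particular $\pi_j(0)>0$. Hence, with probability tending to one, $-d_j$ is the lowest index at which the estimated coefficient exceeds $n^{-1/4}$ in modulus. Shift that index to zero and delete the negative powers. This defines $\hat\pi_j$, which is again asymptotically Gaussian in $\mathcal W$.

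Finally, form $\hat\pi_j/(\hat\pi_j\circ f_{j,\hat\alpha_j})$ on the circle. Let $\hat g_j$ consist of the real parts of its coefficients of nonnegative index, and put $\hat g_j=0$ if the construction is undefined.

The map $\beta\mapsto f_{j,\beta}$ is continuously differentiable into $\ell^1$, and
$$\|f_{j,\beta}^k-f_{j,\beta'}^k\|_1\le k\|f_{j,\beta}-f_{j,\beta'}\|_1 .$$
So $(\beta,\pi)\mapsto\pi\circ f_{j,\beta}$, for power series $\pi\in\mathcal W$, is continuously differentiable into $\ell^1$. By (5.4), $\pi_j\circ f_{j,\alpha_j}$ has no zero on the circle. Wiener's lemma makes it invertible in the algebra $\ell^1(\mathbb Z)$, where inversion is smooth. The delta method, applied jointly in $j$, proves (ii). $\square$

## 6 Application to true INAR(1) processes

The TINAR and STINAR processes, regarded as differences $Z=X-Y$ of their latent processes, are signed INAR sums. Their two components have distinct types because their signs differ. By Theorem 2.1, they have no other representation as a signed INAR sum, apart from additive constants. This holds even if other thinnings, higher orders, more components or noise are allowed. The Poisson or geometric form of the latent laws can thus be read from the law of $Z$.

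When the two processes share a counting law, there is a short inversion formula of the form (5.3). Write $\phi_X,\phi_{-Y},\phi_Z$ for the marginal characteristic functions.

**Proposition 6.1.** *Let $X$ and $Y$ be independent INAR(1) processes with finite variances and a common counting law of mean $\alpha$ and variance $v$. Put $Z=X-Y$, $R=Z_2-\alpha Z_1-(1-\alpha)EZ_1$ and $M(\theta)=E(R^2e^{i\theta Z_1})/\phi_Z(\theta)$. Wherever $\phi_Z\ne0$,*
$$(\log\phi_X)''=\tfrac12(\log\phi_Z)''+\frac{i}{2v}M' .$$

**Proof.** We have $E(R^2\mid X_1,Y_1)=v(X_1+Y_1)+c$, where $c$ is the sum of the innovation variances. By independence,
$$M=-iv\{(\log\phi_X)'-(\log\phi_{-Y})'\}+c .$$
Differentiate and use $\phi_Z=\phi_X\phi_{-Y}$. $\square$

Here $v=\alpha(1-\alpha)$ for the TINAR thinning and $v=\alpha(1+\alpha)$ for the STINAR thinning. A linear autoregression corresponds to $v=0$, where the formula breaks down. It is the randomness of the thinning that separates the two latent processes.

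The marginal law and the autocovariances cannot do this. For $b\in\{1/3,2/3\}$, let
$$\pi_b(s)=\frac{1-b+bs}{2-s},\qquad g_b(s)=\frac{\pi_b(s)}{\pi_b((3+s)/4)}=(1-b+bs)\,\frac{5-s}{(2-s)(4-b+bs)} .$$
For $k\ge1$, the coefficient of $s^k$ in the logarithm of the last fraction is at least $(2^{-k}-2\cdot5^{-k})/k>0$. So $g_b$ is a pgf, and it yields an INAR(1) process with binomial thinning parameter $1/4$ and marginal pgf $\pi_b$.

Let $Z$ be the difference of two independent copies of this process. Its marginal characteristic function $|\pi_b(e^{i\theta})|^2$ and its autocovariances $4^{-|k|}\operatorname{Var}Z_t$ are the same for both values of $b$. Yet the probability of a zero innovation is $5/11$ in one model and $1/4$ in the other. Proposition 6.1 distinguishes the two models by their bivariate laws, and Theorem 5.1 estimates their innovation laws at rate $\sqrt n$.
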